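\documentclass[12pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,parskip,url}

\begin{document}

\title{Half-Average Nulls Fit on a Stick:\\ SHANGRLA without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SHANGRLA without Martingales}
\institute{}
\maketitle

\begin{abstract}
SHANGRLA audits an election by testing whether lists of nonnegative numbers
have mean at most $1/2$. Its two tests for sampling without replacement are
usually justified by constructing a (super)martingale and invoking a maximal
inequality. This paper gives a proof that uses neither. The null hypothesis
says that the numbers, laid end to end, fit on a stick of known length. If
they fit, one could sample them by throwing darts at the stick. Each test
statistic equals the chance that a dart thrower draws the observed sample,
divided by the chance that the auditor does. The risk limit follows because
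the probabilities of mutually exclusive events add up to at most one. The
argument covers both tests and the whole composite null at once. Comparison
audits and missing ballots require only a check that the pieces still fit.
\end{abstract}

\textbf{Keywords}: risk-limiting audits, likelihood ratios, size-biased sampling

\section{Introduction}\label{sec:intro}

A post-election audit inspects paper ballots until it either confirms the
reported outcome or replaces it with the result of a full hand count. It has
\emph{risk limit} $\alpha$ if its chance of confirming a wrong outcome is at
most $\alpha$. Throughout, the paper trail is taken to be trustworthy, and a
reported win that was really a tie counts as wrong.

Stark's SHANGRLA \cite{stark20} builds such audits from \emph{assorters},
nonnegative functions of a ballot card. Each assorter comes with an
\emph{assertion}, that its mean over the cast cards exceeds $1/2$, and a
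\emph{half-average null}, that it does not.

\paragraph{The result to be proved.}
The main result of \cite{stark20} is developed in running text rather than
displayed. Collected in one place, it reads as follows. The tests and audits
it names are defined in section~\ref{sec:auditing}.

\textbf{Theorem} (Stark)\textbf{:} Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For single- and multi-winner plurality, approval voting, majority,
super-majority, D'Hondt, Borda count and other additive scores, STAR-Voting,
and instant-runoff voting (IRV), there are finitely many assertions that
together imply that the reported outcome is correct. Except for IRV, they are
also necessary.\footnote{For STAR-Voting, \cite{stark20} treats the scoring
stage. The runoff is included here too, and the outcome is understood to name
the two finalists as well as the winner.}
\item[(b)] Sample without replacement from a finite nonnegative list whose
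mean is at most $t$. The chance that the Kaplan--Kolmogorov $P$-value for
that hypothesis is ever $\alpha$ or less is at most $\alpha$. The same holds
for Kaplan's integrated $P$-value, now called KMart.
\item[(c)] An audit that confirms an outcome only after these tests reject all
of its half-average nulls, each at level $\alpha$, has risk limit $\alpha$.
This holds for ballot polling, ballot-level comparison, and stratified
combinations of the two, and it remains true when missing cards are treated
as ``evil zombies.''
\end{enumerate}

\paragraph{Earlier proofs.}
The substance is in (b). In \cite{stark20}, two separate computations show
that the two statistics are martingales when the mean equals $t$, and
Kolmogorov's inequality is then applied. The simplest proof I know of comes
from the later literature on betting
\cite{waudbySmithRamdas24,rilacs21,stark23alpha}; see
\cite[Appendix~A]{freestone26} for a recent version. It bounds the conditional
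mean of each draw, deduces that a product is a supermartingale, passes to
mixtures of such products, and cites Ville's inequality \cite{ville39}. The
guarantee over all sample sizes comes from that last, imported step.

\paragraph{Borrowed ideas.}
Bounding an error rate by summing a likelihood ratio over the samples at which
a test stops is Wald's argument \cite{wald45}. For independent draws, applying
it to the null distribution reweighted by $1-\gamma+\gamma x/t$ is the idea
behind Kaplan's ``Kaplan--Wald'' test, used in \cite{starkTeague14}. It is also
known that any nonnegative martingale starting at 1 is a likelihood ratio for
some implied alternative \cite{ramdas20}. Drawing items one after another with
probability proportional to size is classical; see, e.g., \cite{plackett75}.
The reductions in (a) and (c) are known, and are credited where they are
proved.

\paragraph{What is new.}
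The contribution is the proof of (b) in section~\ref{sec:polling}. It exhibits
a sampling experiment whose likelihood ratio is exactly Kaplan's
without-replacement statistic, for every list that satisfies the null. No
martingale property then needs to be checked, and no maximal inequality is
quoted. I have not seen this derivation elsewhere. The rest of the theorem is
proved in full as well; no step depends on a cited result.

\section{Assorters of All Sorts}\label{sec:assorters}

Suppose Alice reportedly beat Bob. Give a card $+1$ if it has a vote for
Alice, $-1$ if it has a vote for Bob, and $0$ otherwise. The report is right
iff these numbers have a positive sum.

More generally, let $g$ be a bounded function of a card that vanishes on cards
without the contest, and suppose $g\ge -L$ with $L>0$. Then
\[
   A(b)\equiv \frac12+\frac{g(b)}{2L}
\]
is an assorter, and its assertion holds iff $\sum_b g(b)>0$. This recipe is
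from \cite{stark20,blom21}. To prove (a), it suffices to list the functions
$g$. Let $1_w(b)$ indicate that card $b$ has a valid vote for $w$.

\subsection{Plurality, approval, Borda, and STAR-Voting}

Suppose card $b$ gives candidate $k$ a score $s_k(b)\in[0,s^+]$, and the $K$
largest totals win. (For plurality and approval voting, the scores are 0
or~1.) The reported winners are right iff each of them, $w$, outscored each
reported loser, $\ell$. Take $g=s_w-s_\ell$ and $L=s^+$ for every such pair.

In STAR-Voting, the case $K=2$ determines the finalists. Finalist $w$ then
beats finalist $\ell$ iff $g=\operatorname{sign}(s_w-s_\ell)$ has a positive
sum. Here $L=1$.

\subsection{Majority and super-majority}

Candidate $w$ has more than a fraction $f\in(0,1)$ of the valid votes iff
$g=1_w-f\sum_k 1_k$ has a positive sum. Here $L=f$.

\subsection{D'Hondt and other divisor methods}

Let party $k$ have $V_k$ votes. Seats go to the largest quotients $V_k/D(j)$,
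where $0<D(1)<D(2)<\cdots$; D'Hondt uses $D(j)=j$. The reported seat counts
$\sigma_k$ are right iff each party's last winning quotient exceeds every
other party's first losing quotient. So for all $w\ne\ell$ with
$\sigma_w\ge1$, take
\[
   g=\frac{1_w}{D(\sigma_w)}-\frac{1_\ell}{D(\sigma_\ell+1)},
   \qquad L=\frac1{D(\sigma_\ell+1)}.
\]

\subsection{Instant-runoff voting}

For each round of the reported count, disregard the candidates reportedly
eliminated earlier, and assert that each survivor of the round is the top
choice on more cards than the candidate reportedly eliminated in it. Each $g$
is a difference of two indicators, so $L=1$. If all these assertions hold, the
true count follows the reported one round by round. The more economical
assertions of \cite{blom19}, which \cite{stark20} uses, also compare two
counts of cards, so they have the same form. This proves (a).

\section{Testing the Nulls}\label{sec:auditing}

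If a reported outcome is wrong, one of its assertions is false. Fix such an
assertion. The audit cannot confirm the outcome without rejecting that
particular null, however many others it tests.\footnote{This is the
intersection--union principle \cite{berger82}.} So for (c) it suffices to show
that a single true half-average null is rejected with chance at most $\alpha$.
Write $a_1,\dots,a_N\ge0$ for the values of its assorter on the $N$ cards. The
null says that $\sum_i a_i\le N/2$.

\subsection{Ballot-polling audits: a game of darts}\label{sec:polling}

Consider any list $x_1,\dots,x_N\ge0$ and the hypothesis $\sum_i x_i\le T$.
The auditor draws items uniformly without replacement. A \emph{history} is a
sequence $h=(i_1,\dots,i_n)$ of distinct indices. The auditor's draws begin
with $h$ with probability
\[
   p(h)=\prod_{j=1}^n\frac1{N-j+1}.
\]
Let $R_j\equiv T-x_{i_1}-\dots-x_{i_{j-1}}$, and let
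$Y_j\equiv(N-j+1)\,x_{i_j}/R_j$, with $Y_j\equiv1$ if $R_j\le0$. For a
probability distribution $\pi$ on $[0,1]$, define
\[
   M(h)\equiv\int\prod_{j=1}^n(1-\gamma+\gamma Y_j)\,d\pi(\gamma).
\]
The $P$-value is the reciprocal of the largest value of $M$ seen so far,
counting the value 1 for the empty history. With $T=Nt$, these are the tests
of \cite[section~3.1]{stark20}: Kaplan--Kolmogorov when $\pi$ is concentrated
at 1, and KMart when $\pi$ is uniform.

\textbf{Proposition:} If $\sum_i x_i\le T$, the chance that $M$ ever reaches
$1/\alpha$ is at most $\alpha$.

\textbf{Proof:} By hypothesis, we can mark off disjoint pieces of lengths
$x_1,\dots,x_N$ on a stick of length $T$. Imagine a second sampler, the
\emph{thrower}, who picks $\gamma$ once from $\pi$ and then draws items as
follows. With probability $\gamma$, she throws a dart uniformly at the stick
and takes the item it hits, quitting if it hits none. Otherwise, or if no
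stick is left, she takes one of the remaining items uniformly. After each draw
she cuts that item's piece out of the stick.

If she has drawn $i_1,\dots,i_{j-1}$, the stick has length $R_j$. So, given
$\gamma$, she draws $i_j$ next with probability
\[
   \frac{1-\gamma}{N-j+1}+\gamma\,\frac{x_{i_j}}{R_j}
   =\frac{1-\gamma+\gamma Y_j}{N-j+1}.
\]
(The right side is also correct when $R_j=0$.) Multiply over $j$ and average
over $\gamma$: her draws begin with $h$ with probability $q(h)=M(h)\,p(h)$.

Let $H$ be the set of histories at which $M\ge1/\alpha$ for the first time.
None of them extends another, so either sampler's draws begin with at most one
of them. The auditor's chance of reaching $1/\alpha$ is therefore
\[
   \sum_{h\in H}p(h)\;\le\;\alpha\sum_{h\in H}q(h)\;\le\;\alpha.
   \qquad\Box
\]

This proves (b). Ballot polling is the case $x_i=a_i$, $T=N/2$.

For example, take a tied contest with three cards: one for Alice, one blank,
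and one for Bob. The pieces have lengths $1$, $1/2$, and $0$, and the stick has
length $3/2$. With $\gamma=1$, the thrower draws Alice's card and then the
blank with probability $2/3$. The auditor does so with probability $1/6$. The
Kaplan--Kolmogorov $P$-value of that sample is the ratio, $1/4$.

\subsection{Ballot-comparison audits: a longer stick}\label{sec:comparison}

Lengthening the pieces, and the stick by the same total amount, does not
affect whether they fit. Thus, for any \emph{offsets} $d_i\ge0$ known before
sampling, the Proposition gives a test of $\sum_i a_i\le\theta$ if we take
\begin{equation}\label{eq:offsets}
   x_i=a_i+d_i,\qquad T=\theta+\sum_i d_i.
\end{equation}
Constant offsets give the shift that \cite{stark20} uses to keep the
Kaplan--Kolmogorov product from vanishing. Arbitrary known reference values
are used in \cite{stark23one}.

In a comparison audit, the assorter takes values in $[0,u]$, and its value
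$r_i$ on the cast vote record (CVR) of card $i$ is known. Let $\bar r$ be the
mean of the $r_i$, and let $v\equiv2\bar r-1$. Take $\theta=N/2$ and
$d_i=u-r_i$, so that $T=N(2u-v)/2$. Dividing all lengths by $2u-v\ge1$ changes
no $Y_j$. It turns $T$ into $N/2$ and $x_i$ into
\[
   \frac{1-(r_i-a_i)/u}{2-v/u},
\]
which is the comparison assorter $B$ of \cite[section~3.2]{stark20}. So the
half-average nulls for $A$ and $B$ are equivalent, and the comparison test is
an instance of~\eqref{eq:offsets}. Shifting $B$ merely adds a constant to the
offsets.

\subsection{Stratified audits: several sticks}\label{sec:stratified}

Suppose the cards are divided into $S$ strata that are sampled independently,
each with its own offsets. Let $P_s(\theta_s)$ be the current $P$-value for
the hypothesis that the $a_i$ in stratum $s$ total at most $\theta_s$. Let
$\kappa$ be the $1-\alpha$ quantile of $\chi^2_{2S}$. Following
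\cite{ottoboni18}, SHANGRLA rejects the null when
\[
   -2\sum_{s=1}^S\ln P_s(\theta_s)\ge\kappa
   \quad\mbox{for all $(\theta_s)$ with }\sum_s\theta_s\le N/2.
\]
If the null holds, the true stratum totals $(\theta_s^*)$ are among these
vectors. Imagine continuing every stratum's sample to the end, and let $P_s^*$
be the final value of $P_s(\theta_s^*)$. The $P$-values never increase, so
rejection at any stage implies $\sum_s(-2\ln P_s^*)\ge\kappa$. The summands
are independent, and the Proposition gives
\[
   \Pr(-2\ln P_s^*\ge y)\le e^{-y/2}=\Pr(\chi^2_2\ge y),\qquad y>0.
\]
Replacing the summands one at a time by independent $\chi^2_2$ variables
cannot lower the chance that the sum reaches $\kappa$. After all have been
replaced, that chance is $\alpha$. (Any other valid stratum $P$-values would
serve equally well.)

\subsection{Zombies Take Up No Room}\label{sec:zombies}

Now let $\mathcal C$ be the set of cast cards that contain the contest, and
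let $N$ be only an upper bound on $|\mathcal C|$. At most $N$ CVRs list the
contest, each linked to a different card. The method of
\cite{banuelos12,stark20} pads them to $N$ records with ``phantoms,'' for
which $r_i=1/2$. If record $i$ leads to a card $b\in\mathcal C$, it sets
$a_i=A(b)$. If the record is a phantom, or its card is missing or lacks the
contest, it sets $a_i=0$: an evil zombie.

Cards outside $\mathcal C$ have assorter value exactly $1/2$, so the null says
that $\sum_{b\in\mathcal C}A(b)\le|\mathcal C|/2$. Since $A\ge0$ and no card
is used twice,
\[
   \sum_{i=1}^N a_i\le\sum_{b\in\mathcal C}A(b)\le\frac{|\mathcal C|}2\le\frac N2.
\]
Sections~\ref{sec:polling}--\ref{sec:stratified} required only that the $a_i$
be fixed nonnegative numbers obeying this bound, so they apply unchanged.

A redacted CVR that is left out of the tally is a phantom. One that is
tallied is treated in \cite{stark20} as having value $u$ if it is drawn. That
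shortens piece $i$ by $u-r_i$, leaving it nonnegative, and does not change
$T$. The pieces still fit. This completes the proof of (c), and of the
Theorem.~$\Box$

\section{Discussion}\label{sec:discussion}

\subsection{What Was Whittled Away}

A complete martingale proof needs the conditional mean of a draw, the
supermartingale property of the product, an interchange of conditional
expectation with the integral over $\gamma$, and the optional stopping and
Markov steps behind Ville's inequality. Most of that work serves to show that
the stopped statistic has expectation at most~1. Here the corresponding fact
is $\sum_{h\in H}q(h)\le1$, which needs no calculation because $q$ describes
an actual experiment. The integral over $\gamma$ is the thrower's first move,
and the composite null is the unmarked part of the stick.

A reader who takes martingale theory for granted will find the betting proof
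about as short as this one. The gain is that the three paragraphs proving the
Proposition are the entire argument, and they use only the rules for
multiplying and adding probabilities.

\subsection{A Point of Order}

For two-candidate contests sampled with replacement, \cite{huang20} identifies
KMart with a Bayes factor for alternative vote shares. That paper observes
that the identification fails without replacement, because the statistic then
depends on the order of the draws. The thrower accounts for this. She samples
the \emph{same} cards as the auditor, but tends to take those that favor the
reported winner first. Her probabilities depend on the true list, which nobody
knows, yet the ratio $q(h)/p(h)$ involves only the cards already seen.

\subsection{Other Ways to Throw}

The same proof covers the other sampling designs mentioned in \cite{stark20},
and the tests that succeeded Kaplan's.
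\begin{itemize}
\item \emph{Sampling with replacement.} Cut nothing out of the stick. Then
$R_j=T$, the count $N-j+1$ becomes $N$, and $H$ is a countable set of
sequences in which indices may repeat.
\item \emph{Batches.} Let the items be batches of cards, sum the values and
offsets within each batch, and let $\theta$ be half the number of cards.
\item \emph{Bernoulli sampling.} Give the cards independent uniform labels.
Those with labels below the sampling rate, read in label order, form an
initial segment of a uniformly random ordering. The Proposition covers all
initial segments at once.
\item \emph{Adaptive bets.} Let the thrower choose $\gamma_j\in[0,1]$ before
draw $j$ as a function of her earlier draws. With $m_j\equiv R_j/(N-j+1)>0$
and $\lambda_j\equiv\gamma_j/m_j$, the $j$th factor of $q/p$ is
$1+\lambda_j(x_{i_j}-m_j)$. These are the betting tests of \cite{rilacs21},
which include ALPHA \cite{stark23alpha}.
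\end{itemize}

\section{Conclusions}\label{sec:conclusions}

When a reported outcome is wrong, the values of some assorter fit on a stick
of known length. An unstratified SHANGRLA audit can then confirm the outcome
only by drawing a sample that a dart thrower would be at least $1/\alpha$
times as likely to draw. The thrower's chance of drawing such a sample is at
most 1, so the auditor's is at most $\alpha$. Stratified audits use one stick
per stratum. The audits and their $P$-values are those of \cite{stark20};
only the reason for trusting them has become simpler.

\end{document}
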